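\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tail}{\bar\Phi}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On The Total Information Leaked by Thompson Sampling\\ With Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary of main results}

\citet{td18} propose to make Thompson Sampling $\epsilon$-private by multiplying the variance of its Gaussian samples by $c=\ln^2T/\epsilon$. Differential privacy concerns one reward at a time. We ask how much the actions reveal about \emph{all} the rewards together, and whether the larger variance reduces that amount. Let $L_T$ be the mutual information, in nats, between the rewards and the first $T$ actions.

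Theorem~\ref{th:bayes} shows that the unmodified algorithm, under its own prior, leaks $\Theta(\ln^2T)$ nats in total, and asymptotically at least half a nat per unit of regret. Theorem~\ref{th:infl} gives the leak of the inflated algorithm with its exact constant. To first order, \emph{this leak does not depend on $\epsilon$}. Inflation divides the leak per exploratory play by $c$ and multiplies the number of such plays by $c$. The private algorithm can even leak arbitrarily many times more than the unmodified one. Earlier analyses \citep{td18,ou24,hu25} bound the loss of a single reward, and we know of none that determines even the order of $L_T$.

\begin{theorem}[Leak and regret of unmodified Thompson Sampling]
\label{th:bayes}
Let $c=1$. Let the $K\ge2$ means $\mu_j$ be independent $\Gauss(0,1)$, let the rewards be $\Gauss(\mu_j,1)$, and let $\BR_T$ be the Bayesian regret. There are an absolute constant $C$ and a constant $C_K$ depending only on $K$ such that, for all $T\ge3$ and $0<\eta<1/2$,
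\[
\Big(\frac12-\eta\Big)\BR_T-C\eta^{-4}K\ln T\ \le\ L_T\ \le\ C_K\ln^2T .
\]
In particular, $L_T=\Theta(\ln^2T)$ for fixed $K$.
\end{theorem}

\begin{theorem}[Exact leak under variance inflation]
\label{th:infl}
Fix $K\ge2$ reward distributions on $[0,1]$, with means $\mu_j$ and standard deviations $\sigma_j$. Suppose that $\Delta_j=\mu_1-\mu_j>0$ for all $j\ne1$. If $T\to\infty$ with $c\ge\ln T$ and $c=o(T)$, then
\[
L_T=\Big(\sum_{j\ne1}\frac{\sigma_j}{\Delta_j}+o(1)\Big)\ln\frac Tc .
\]
\end{theorem}

\begin{corollary}[The privacy level does not control the total leak]
\label{cor}
In Theorem~\ref{th:infl}, take $c=\ln^2T/\epsilon$ with $T^{-o(1)}\le\epsilon\le\ln T$. Then $L_T/\ln T\to\sum_{j\ne1}\sigma_j/\Delta_j$. For every $M$, there is an instance with two actions on which this limit is more than $M$ times the value of $\limsup L_T/\ln T$ for $c=1$.
\end{corollary}

\section*{Introduction}

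In a stochastic bandit, the $n$-th play of action $j$ returns a reward $r_{j,n}$, drawn independently from the distribution of that action. We write $R=(r_{j,n})_{j\le K,\,n\le T}$. At the start of round $t$, let $k_j$ be the number of plays of $j$ and $S_j$ the sum of its rewards. Put
\[
N_j=k_j+1,\qquad \hat\mu_j=S_j/N_j,\qquad s_j=\sqrt{c/N_j}.
\]
Thompson Sampling draws $\theta_j=\hat\mu_j+s_jZ_j$ with fresh standard normal $Z_j$, and plays $A_t=\arg\max_j\theta_j$. The case $c=1$ is the algorithm of \citet{ag13}. We usually omit the index $t$.

\citet{td18} sketched an argument that this sampling noise gives differential privacy, at a level set by $c$. We use their calibration of $c$, but none of their claims. \citet{ou24} proved that the algorithm satisfies $\sqrt{T/c}$-Gaussian differential privacy, and \citet{hu25} improved the trade-off with regret by changing the algorithm. Such guarantees limit the information about each reward given the others (see \citealp{cy16}). Adding them over $T$ rewards gives only a bound polynomial in $T$.

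The closest work on what an observer can infer is that of \citet{guo22} and \citet{pmv26}. They estimate, respectively, the true means and the learner's internal gap estimates from its behaviour. In Theorem~\ref{th:infl} the distributions are known, so the whole leak concerns the realized rewards. \citet{rvr16} bound regret by the information that the \emph{learner} gains about the best action, whereas Theorem~\ref{th:bayes} bounds it by the information that an \emph{observer} gains about the rewards. The asymptotic number of plays under inflation is due to \citet{hpk25} and \citet{yz26}. Lemma~\ref{lem:counts} is a version of their result that is uniform over rounds.

Our tools come from filtering. Lemma~\ref{lem:balance} is a discrete relative of the entropy balances of \citet{mz84} and \citet{mn05}. The observer in Theorem~\ref{th:infl} runs a constant-gain point process filter in the spirit of \citet{sny72}. We measure it by the loss that \citet{aw12} use for the Poisson channel.

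The quantity we study is $L_T=I(R;A_1,\dots,A_T)$. Let $p_j$ be the probability of $A_t=j$ given the past actions and rewards, and $\bar p_j$ its probability given the past actions alone. With $y_j=\ln(\bar p_j/p_j)$ and $\psi(y)=e^y-1-y\ge0$, the chain rule gives
\begin{equation}
\label{eq:chain}
L_T=\sum_{t\le T}\ell_t,\qquad
\ell_t=I(R;A_t\mid A_{<t})=\E\,\KL(p\|\bar p)=\sum_j\E[p_j\psi(y_j)].
\end{equation}
So $L_T$ is the directed information from the observed rewards to the actions, and indexing the rewards by rounds would not change it. Moreover, $\ell_t\le\E\,\KL(p\|\tilde p)$ for every forecast $\tilde p$ computed from $A_{<t}$.

\section*{Results}

We write $\tail$ for the standard normal tail, $H$ for the binary entropy and $h$ for differential entropy. Fix a round and its past, and let $m_{jl}=\E[Z_l\mid A_t=j]$. Then
\begin{equation}
\label{eq:grad}
\frac{\partial\ln p_j}{\partial\hat\mu_l}=\frac{m_{jl}}{s_l},\qquad
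\sum_l\frac{m_{jl}}{s_l}=0,\qquad
-\frac1{s_j^2}\le\frac{\partial^2\ln p_j}{\partial\hat\mu_j^2}\le0 .
\end{equation}
The first identity comes from differentiating the Gaussian density. The second holds because a common shift of all means leaves $p$ unchanged. The second derivative equals $(\mathrm{Var}(Z_j\mid A_t=j)-1)/s_j^2$. It is nonpositive because $p_j$, the Gaussian measure of a translated convex set, is log-concave in $\hat\mu$ \citep{pre73}. Also, $p_j$ increases with $\hat\mu_j$.

For any event $\mathcal E$, Jensen's inequality gives $e^{a\cdot\E[Z\mid\mathcal E]}\le e^{\|a\|^2/2}/\Pr(\mathcal E)$. Taking $a=\E[Z\mid\mathcal E]$,
\begin{equation}
\label{eq:level}
\|\E[Z\mid\mathcal E]\|^2\le2\ln(1/\Pr(\mathcal E)).
\end{equation}
For $0<\eta<1/2$, let $\phi$ clip its argument to $[-\eta,\eta]$. Since $\psi(y)\ge y^2/2+y^3/6$ and $\psi$ is monotone on each side of $0$,
\begin{equation}
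\label{eq:clip}
\phi(y)^2\le2(1+\eta)\psi(y).
\end{equation}

Both lower bounds rest on the next lemma. Each reward adds uncertainty to the state of the algorithm. Little of that uncertainty remains at the end, so the actions must have revealed the rest.

\begin{lemma}[Entropy balance]
\label{lem:balance}
Let $U_1,\dots,U_{T+1}$ be square integrable random vectors with $h(U_1)$ finite. Suppose that $U_t$ is a function of $R$, $A_{<t}$ and auxiliary randomness independent of the run. Suppose also that $U_{t+1}=U_t+\xi_tv_t$, where the vector $v_t$ is determined by $A_{\le t}$ and the scalar $\xi_t$ is independent of $U_t$ given $A_{\le t}$. Let $\kappa_t(a)=\ln\E[e^{a\xi_t}\mid A_{\le t}]$. Then, for all bounded functions $f_t$ of $(U_{t+1},A_{\le t})$,
\[
\sum_{t\le T}\E[\xi_tf_t-\kappa_t(f_t)]\le L_T+h(U_{T+1})-h(U_1).
\]
\end{lemma}

\begin{proof}
By the Donsker--Varadhan inequality, the $t$-th term is at most
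\[
I(\xi_t;U_{t+1}\mid A_{\le t})=h(U_{t+1}\mid A_{\le t})-h(U_t\mid A_{\le t}).
\]
By data processing, $h(U_t\mid A_{<t})-h(U_t\mid A_{\le t})=I(U_t;A_t\mid A_{<t})\le\ell_t$. Sum over $t$ and use $h(U_{T+1}\mid A_{\le T})\le h(U_{T+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bayes}]
Given the past, $\mu$ and $\theta$ are independent and have the same law. Hence
\[
\BR_T=\sum_t\E[\theta_{A_t}-\hat\mu_{A_t}]=\sum_t\E\,d_t,
\qquad\text{where } d_t=s_jm_{jj}\ge0\text{ for }j=A_t .
\]
A play of $j$ with $N_j=N$ adds $\tau\xi$ to $\hat\mu_j$. Here $\tau^2=1/(N(N+1))$, and $\xi$ is standard normal and independent of the past and of $A_t$.

\medskip\noindent\emph{Lower bound.}
Let $U_{t,j}=\hat\mu_j$ if $j$ has been played, and $U_{t,j}=r_{j,1}/2$ otherwise. A first play leaves $U$ unchanged. A later play of $j$ adds $\tau\xi$ to coordinate $j$, independently of $U_t$. We have $U_1\sim\Gauss(0,I/2)$ and $\E U_{T+1,j}^2\le\frac12+\sum_{N\ge2}\frac1{N(N+1)}=1$. Thus $h(U_{T+1})-h(U_1)\le K$.

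Let $j=A_t$, $N=N_j$ and $n_0=\eta^{-8}\ln T$. Set $f_t=0$ if $N<n_0$. Otherwise set
\[
f_t=\phi(u(\xi)),\qquad u(\xi)=\ln p_j(\hat\mu+\tau\xi e_j)-\ln\bar p_j ,
\]
where $p_j(\cdot)$ uses the counts of round $t$. This is a function of $(U_{t+1},A_{\le t})$. By \eqref{eq:grad},
\[
u(0)=-y_j,\qquad u'(0)=\beta:=d_t\sqrt{N/(N+1)},\qquad |u''|\le1/N .
\]
So $|f_t|\le|\phi(y_j)|+\beta|\xi|+\xi^2/(2N)$, and \eqref{eq:clip} gives
\[
\E_\xi f_t^2\le2(1+C\eta)\psi(y_j)+C\eta^{-1}(\beta^2+N^{-2}).
\]
By Gaussian integration by parts and Markov's inequality,
\[
\E_\xi[\xi f_t]=\E_\xi\big[u'(\xi)\one\{|u(\xi)|<\eta\}\big]
\ge\beta-\frac\beta\eta\E_\xi|f_t|-\frac1N
\ge\beta-\eta\,\E_\xi f_t^2-\frac{\beta^2}{\eta^3}-\frac1N .
\]
Since $\kappa_t(a)=a^2/2$ and $(1-\eta)d_t\le\beta\le d_t$, we obtain
\begin{equation}
\label{eq:step}
\E_\xi[\xi f_t-\kappa_t(f_t)]\ge(1-\eta)d_t-(1+C\eta)\psi(y_j)-C\eta^{-3}(d_t^2+1/N).
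\end{equation}

By \eqref{eq:level}, $d_t^2\le2\ln(1/p_j)/N$. Plays with $p_j<T^{-2}$ therefore contribute at most $CK$ to $\sum_t\E[d_t+d_t^2]$. All other plays have $d_t\le2\sqrt{(\ln T)/N}$. Among these, the plays with $N<n_0$ contribute at most $4\eta^{-4}K\ln T$ to $\sum_td_t$, and the plays with $N\ge n_0$ satisfy $\eta^{-3}d_t^2\le2\eta d_t$. Finally, $\sum_t1/N_{A_t}\le2K\ln T$. Summing \eqref{eq:step} and using \eqref{eq:chain} and Lemma~\ref{lem:balance},
\[
(1-C\eta)\BR_T\le(2+C\eta)L_T+C\eta^{-4}K\ln T .
\]
Rescaling $\eta$ gives the lower bound. For this prior and fixed $K\ge2$, every policy has $\BR_T=\Omega(\ln^2T)$ \citep[Theorem~3]{lai87}. Hence $L_T=\Omega(\ln^2T)$.

\medskip\noindent\emph{Upper bound.}
Constants may now depend on $K$. Let $z=\sqrt{\ln T}$. Let $n$ be the second largest of $N_1,\dots,N_K$, and let $n_*$ be its value after round $T$. Put
\[
Q_l=z^{-1}\min(N_l,n)^{-3/2}.
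\]
These numbers are at most $1$ and never increase.

We give the observer extra hints. Maintain numbers $V_l$, initially $0$, and add $\tau^2$ to $V_l$ whenever $l$ is played. Before each round, for each $l$ with $V_l>Q_l$, reveal $\hat\mu_l$ plus independent Gaussian noise of variance $(1/Q_l-1/V_l)^{-1}$, and reset $V_l$ to $Q_l$. This schedule is determined by the actions. By the chain rule, $L_T$ is at most the sum of the information carried by each hint and each action, given those before it.

Given the observer's knowledge, the played coordinates of $\hat\mu$ always have a density equal to $\exp(-\sum_lx_l^2/(2V_l))$ times a log-concave function. The other coordinates are $0$. Indeed, seeing an action multiplies the density by the log-concave function $p_j$. A hint multiplies it by a Gaussian factor of precision $1/Q_l-1/V_l$. Adding $\tau\xi$ to coordinate $l$ preserves the form with $V_l+\tau^2$, by completing the square and applying Pr\'ekopa's theorem. By the criterion of \citet{be85}, such a law satisfies
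\begin{equation}
\label{eq:lsi}
\mathrm{Var}(\hat\mu_l)\le V_l,\qquad
\E\Big[F\ln\frac F{\E F}\Big]\le\frac12\sum_lV_l\,\E\frac{(\partial_lF)^2}{F}
\quad\text{for smooth }F>0 .
\end{equation}

By the variance bound, a hint carries at most $\frac12\ln(V_l/Q_l)$ nats, which is half the drop in $\ln V_l$. After the first play of $l$ we have $V_l=1/2$, and from then on $V_l\ge Q_l/2$. So the total drop is at most $O(\ln T)$ plus the total rise. The total rise is at most
\[
\sum_{\text{later plays of }l}\frac{\tau^2}{V_l}
\le\sum_{N\ge2}\frac{2z\min(N,n_*)^{3/2}}{N^2}=O(z\sqrt{n_*}).
\]

Next, apply \eqref{eq:lsi} to each $F=p_j$. It shows that an action carries at most $\frac12\sum_l\E[Q_lJ_l]$ nats, where $J_l=N_l\sum_jp_jm_{jl}^2$. Let $l_0$ be a most played action. By the second identity in \eqref{eq:grad}, $J_{l_0}\le K\sum_{l\ne l_0}J_l$. Also $Q_{l_0}\le Q_l$, so it suffices to bound the terms with $l\ne l_0$.

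Given all samples except $\theta_l$, the action takes two values, one of which is $l$. Hence \eqref{eq:level} and Jensen's inequality give
\[
\sum_jp_jm_{jl}^2\le\E\big[\E[Z_l\mid A_t,Z_{-l}]^2\big]\le2H(p_l)\le2(p_l\ln T+1/T).
\]
For $l\ne l_0$ we have $Q_lN_l=1/(z\sqrt{N_l})$ and $N_l\le n_*$. The actions therefore carry
\[
O\Big(1+z\,\E\sum_t\one\{A_t\ne l_0\}N_{A_t}^{-1/2}\Big)=O(z\,\E\sqrt{n_*})
\]
nats in total. Altogether, $L_T=O(\ln T+z\,\E\sqrt{n_*})$.

It remains to bound $\E\sqrt{n_*}$. Let $A^*=\arg\max_j\mu_j$. Some $j\ne A^*$ ends with $N_j\ge n_*$. Given the past, the event $\{A_t=j,A^*=l\}$ has probability $p_jp_l$, which is symmetric in $j$ and $l$. Thus
\[
\E\sqrt{n_*}\le1+\sum_t\E\frac{\one\{A_t\ne A^*\}}{\sqrt{N_{A_t}}}
\le1+2\sum_{j\ne l}\sum_t\E\frac{\one\{A_t=j,\,A^*=l,\,N_j\le N_l\}}{\sqrt{N_j}} .
\]
In each round, except with probability $2K/T$, we have $|\theta_i-\mu_i|\le2z/\sqrt{N_i}$ for all $i$. The last event then forces $|\mu_l-\mu_j|\le4z/\sqrt{N_j}$. Action $j$ is played at most once at each value of $N_j$, so
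\[
\E\sqrt{n_*}\le O(1)+2\sum_{j\ne l}\sum_{N\le T}N^{-1/2}\Pr\big(|\mu_l-\mu_j|\le4z/\sqrt N\big)=O(z\ln T).
\]
This proves $L_T=O(\ln^2T)$.
\end{proof}

We now turn to the setting of Theorem~\ref{th:infl}. Put
\[
\Lambda=\ln(T/c),\qquad\lambda=\lambda_t=\ln(t/c),\qquad t_0=\lceil c\ln\Lambda\rceil,\qquad
X_j=S_j-k_j\mu_j,\qquad b_j=\Delta_j/c .
\]
Then $\hat\mu_j=\mu_j+(X_j-\mu_j)/N_j$. Constants may depend on the instance, and $T$ is taken large. Every $o(1)$ is deterministic and uniform over $t_0\le t\le T+1$. In this range $\lambda\to\infty$ uniformly.

\begin{lemma}[Number of plays]
\label{lem:counts}
There is a sequence $\gamma_T\to0$ such that, with probability $1-O(T^{-7})$, for all $t_0\le t\le T+1$:
\[
\text{(a) }\ \Big|\frac{N_j\Delta_j^2}{2c\lambda}-1\Big|\le\gamma_T\ \text{ for all }j\ne1,
\qquad
\text{(b) }\ |X_j|\le2\sqrt{cN_j}\ \text{ for all }j .
\]
\end{lemma}

\begin{proof}
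Since $c\ge\ln T$, Hoeffding's inequality and a union bound give (b) in all rounds $1,\dots,T+1$ with the stated probability. On this event $|\hat\mu_j-\mu_j|\le3s_j$. With $\Delta_1=0$, it follows that
\begin{equation}
\label{eq:plow}
p_j\ge\Pr(\theta_j>\mu_1)\prod_{l\ne j}\Pr(\theta_l\le\mu_l)\ge\tail(\Delta_j/s_j+3)\,\tail(3)^{K-1}.
\end{equation}
Consider adapted events in the rounds before $t$, and let $\Sigma$ be the sum of their conditional probabilities. Except with probability $2T^{-8}$, the number that occur lies between $\Sigma/2-8c$ and $2\Sigma+8c$. This is Markov's inequality for the exponential supermartingales with parameters $\pm1$. We use it for $O(1)$ sequences of events for each $t$. First, with \eqref{eq:plow}, it gives $N_1\ge\alpha t-8c$ in every round, where $\alpha=\tail(3)^K/2$.

Fix $\eta\in(0,1/2)$, $t\ge t_0$ and $j\ne1$. A play of $j$ before round $t$ requires one of
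\[
\theta_1<\mu_1-\eta\Delta_j,\qquad Z_j>\sqrt{2\lambda_t},\qquad s_j(\sqrt{2\lambda_t}+3)\ge(1-\eta)\Delta_j .
\]
The first event has conditional probability at most $\tail(\eta\Delta_j\sqrt{N_1/c}-3)$, and these sum to $O_\eta(c)$. The probabilities of the second sum to at most $te^{-\lambda_t}=c$. The third bounds the current count. Therefore, in round $t$,
\[
N_j\le\frac{c(\sqrt{2\lambda_t}+3)^2}{(1-\eta)^2\Delta_j^2}+O_\eta(c).
\]
Conversely, suppose that $N_j\le(1-\eta)2c\lambda_t/\Delta_j^2$ in round $t$. Then \eqref{eq:plow} gives $p_j\ge e^{-(1-\eta/2)\lambda_t}$ in all earlier rounds. So $N_j\ge\frac c4e^{\eta\lambda_t/2}-8c$, a contradiction for large $T$. The bound on the failure probability does not depend on $\eta$, so we may let $\eta\to0$ slowly.
\end{proof}

\begin{lemma}[Sensitivity of the action]
\label{lem:local}
Fix counts satisfying (a), and view $p$ as a function of $X$ on the box $|X_l|\le3\sqrt{cN_l}$, $l\le K$. Uniformly on this box, for distinct $j,l\ne1$,
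\[
p_j=e^{-(1+o(1))\lambda},\quad
\frac{\partial\ln p_j}{\partial X_j}=(1+o(1))b_j,\quad
\Big|\frac{\partial\ln p_j}{\partial X_l}\Big|\le\frac{e^{-\lambda/2}}c,\quad
\frac{\partial\ln p_j}{\partial X_1}=O\Big(\frac\lambda t\Big).
\]
\end{lemma}

\begin{proof}
Let $z=\sqrt{2\lambda}$. By (a), $s_j\sim\Delta_j/z$, $N_1\sim t$ and $s_1\sim e^{-\lambda/2}$. On the box, $|\hat\mu_i-\mu_i|\le4s_i$ for all $i$. Inequality \eqref{eq:plow}, with $4$ in place of $3$, gives the lower bound on $p_j$.

The event $Z_1<-2z$ has probability at most $e^{-4\lambda}$. Outside it, $\theta_1\ge\mu_1-o(1)$, so $\theta_j>\theta_1$ forces $Z_j\ge(1-o(1))z$. This gives the upper bound on $p_j$. It also shows that the event $\mathcal E$ that $\theta_l$ is the largest sample and $\theta_j$ the second largest has probability at most $e^{-(2-o(1))\lambda}$.

The disjoint union $\{A_t=j\}\cup\mathcal E$ is independent of $Z_l$. Hence $p_jm_{jl}=-\E[Z_l\one_{\mathcal E}]$, and \eqref{eq:level} gives $|m_{jl}|\le e^{-(1-o(1))\lambda}$. By \eqref{eq:level} again, $|m_{jj}|$ and $|m_{j1}|$ are at most $(1+o(1))z$. Averaging the inequality $\theta_j>\theta_1$ over $\{A_t=j\}$ gives
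\[
s_jm_{jj}\ge\hat\mu_1-\hat\mu_j+s_1m_{j1}=\Delta_j-o(1).
\]
So $m_{jj}\sim z$. The second identity in \eqref{eq:grad} now gives $m_{j1}/s_1=O(\lambda)$. The claims follow from $\partial\ln p_j/\partial X_i=m_{ji}/(s_iN_i)=m_{ji}s_i/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:infl}]
Call a round $t\ge t_0$ \emph{regular} if (a) and (b) hold in it. The observer can check (a). For $j\ne1$ and a quantity $Y$ defined in each round, write
\[
\langle Y\rangle_j=\sum_{t=t_0}^T\E[\one\{t\text{ regular}\}\,p_jY].
\]
We have $\E X_j^2=\sigma_j^2\,\E k_j$ and $t_0=o(c\Lambda)$. So Lemma~\ref{lem:counts} gives, for $j\ne1$ and $t\ge t_0$,
\begin{equation}
\label{eq:mass}
b_j\langle1\rangle_j=(2+o(1))\Lambda/\Delta_j,\qquad \E X_j^2=O(c\lambda),\qquad \E X_1^2\le t .
\end{equation}
Let $q_j(x)$ be the value of $p_j$, at the current counts, when $X_j=x$ and all other $X_l$ are $0$. Let $\zeta_j=\ln p_j-\ln q_j(X_j)$. In a regular round, Lemma~\ref{lem:local} gives
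\[
|\zeta_j|\le C\frac{\lambda|X_1|}t+\frac{e^{-\lambda/2}}c\sum_{l\ne1,j}|X_l|=o(1).
\]
With \eqref{eq:mass} and $p_j\le e^{-\lambda/2}$, this yields
\begin{equation}
\label{eq:zeta}
\langle\zeta_j^2\rangle_j\le C\sum_{t\ge t_0}\frac{\lambda^2e^{-\lambda/2}}t=O(1).
\end{equation}

\medskip\noindent\emph{Upper bound, early rounds.}
For $t<t_0$ we have $N_j\le c\ln\Lambda$ and $\hat\mu\in[0,1]^K$. The event that only $\theta_j$ exceeds $1$ shows that
\[
p_j\ge2^{1-K}\tail(\sqrt{\ln\Lambda})\ge\Lambda^{-2/3}\quad\text{for every }j .
\]
Forecast the action as if $X=0$. The divergence between the two laws of $\theta$ then gives
\[
\ell_t\le\sum_j\E\frac{X_j^2}{2cN_j}\le\frac{\Lambda^{2/3}}c\sum_j\E\Big[\one\{A_t=j\}\frac{X_j^2}{N_j}\Big].
\]
Action $j$ is played at most once with $k_j=n$, and the centered sum of $r_{j,1},\dots,r_{j,n}$ has second moment at most $n$. Hence $\sum_{t<t_0}\ell_t\le K\Lambda^{2/3}t_0/c=o(\Lambda)$.

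\medskip\noindent\emph{Upper bound, later rounds.}
For each $j\ne1$ the observer keeps an estimate $\tilde X_j$, equal to $0$ in round $t_0$, and puts $\tilde p_j=q_j(\tilde X_j)$. After each round it updates
\[
\tilde X_j\leftarrow\tilde X_j+\sigma_j(\one\{A_t=j\}-\tilde p_j),
\]
and projects the result onto $[-2\sqrt{cN_j},2\sqrt{cN_j}]$, using the new count. Fix $j$ and drop it from the notation. Put
\[
x=b(\tilde X-X),\qquad\tilde y=\ln(\tilde p/p),\qquad
G(x)=\frac{x^2}2+\frac{|x|^3}3,\qquad D(y)=G'(y)(e^y-1).
\]
For $y\ge0$ we have $D(y)\ge y(e^y-1)\ge2\psi(y)\ge y^2$. For $y<0$ we have $D(y)\ge y^2\ge2\psi(y)$, using $e^y\le1/(1+|y|)$. We claim that
\begin{equation}
\label{eq:claim}
\langle D(\tilde y)\rangle\le(2\sigma/\Delta+o(1))\Lambda .
\end{equation}
If $\sigma=0$, then $\tilde X=X=0$ and $\tilde y=-\zeta$, so \eqref{eq:zeta} suffices. Assume $\sigma>0$.

In a regular round, Lemma~\ref{lem:local} gives $\tilde y+\zeta=(1+o(1))x$ and $\tilde p^2=o(p)$. Also $|x|=O(\sqrt\lambda)$. Let $\omega$ be the increment of $x$ before the projection, so that $|\omega|\le2b=o(1)$. Given the past,
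\[
\E\omega=-b\sigma p(e^{\tilde y}-1),\qquad
\E\omega^2\le b^2\sigma^2(2p+\tilde p^2)=(2+o(1))b^2\sigma^2p .
\]
By Taylor's formula,
\[
G(x+\omega)\le G(x)+G'(x)\omega+\tfrac12(1+2|x|+4b)\omega^2 .
\]
If the next round is regular, the projection does not increase $G$. We always have $G(x)=O(T^3)$, so irregular rounds contribute $O(T^{-3})$ in total. By \eqref{eq:mass}, in round $t_0$ we have $\E G(x)/b=O(\lambda_{t_0}^{3/2})=o(\Lambda)$. Summing over $t$, using $G\ge0$ and dividing by $b\sigma$, we obtain
\begin{equation}
\label{eq:drift}
\langle G'(x)(e^{\tilde y}-1)\rangle\le(1+o(1))\,b\sigma\langle1+2|x|\rangle+o(\Lambda).
\end{equation}

Fix a small $\eta>0$ and consider a regular round. If $|\zeta|<\eta|\tilde y|$, then $x/\tilde y\ge1-2\eta$. Otherwise, $|x|$ and $|\tilde y|$ are both $O_\eta(|\zeta|)=o(1)$. In both cases,
\[
G'(x)(e^{\tilde y}-1)\ge(1-4\eta)D(\tilde y)-C_\eta\zeta^2 .
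\]
Moreover, $|x|\le2|\tilde y|+2|\zeta|\le3\eta+2D(\tilde y)/\eta$. Insert these two bounds into \eqref{eq:drift}, and use \eqref{eq:zeta} and $b\to0$. This gives
\[
(1-4\eta-o(1))\langle D(\tilde y)\rangle\le(1+6\eta+o(1))\,b\sigma\langle1\rangle+o(\Lambda).
\]
Since $\eta$ is arbitrary, \eqref{eq:claim} follows from \eqref{eq:mass}.

When (a) holds, the observer forecasts with $(\tilde p_j)_{j\ne1}$ and $\tilde p_1=1-\sum_{j\ne1}\tilde p_j$. Otherwise it forecasts uniformly. Every entry of the forecast is at least $e^{-2\Lambda}$, so irregular rounds cost $o(1)$ in total. In a regular round, $\KL(p\|\tilde p)=\sum_jp_j\psi(\ln(\tilde p_j/p_j))$. The term of each $j\ne1$ is at most $\frac12p_jD(\tilde y_j)$. Since $p_1$ and $\tilde p_1$ are $1-o(1)$, the term of action $1$ is at most
\[
(\tilde p_1-p_1)^2\le K\sum_{j\ne1}(\tilde p_j-p_j)^2\le K\sum_{j\ne1}\max(p_j,\tilde p_j)\,p_jD(\tilde y_j)
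=o(1)\sum_{j\ne1}p_jD(\tilde y_j).
\]
So \eqref{eq:claim} proves $L_T\le(\sum_{j\ne1}\sigma_j/\Delta_j+o(1))\Lambda$.

\medskip\noindent\emph{Lower bound.}
Let $w=\sqrt{c/\Lambda}\ge1$. Draw independent $W_j$, uniform on $[-w,w]$, once for all rounds, and put $U_t=(X_j+W_j)_{j\ne1}$. If $A_t=j\ne1$ and $\sigma_j>0$, let $\xi_t$ be the standardized reward and $v_t=\sigma_je_j$. Otherwise let both be $0$. Lemma~\ref{lem:balance} applies. By \eqref{eq:mass} and the Gaussian bound on entropy,
\[
h(U_{T+1})-h(U_1)\le\sum_{j\ne1}\frac12\ln\frac{2\pi e\,\E U_{T+1,j}^2}{4w^2}=O(\ln\Lambda).
\]
Fix a small $\eta>0$. If $t\ge t_0$, (a) holds, $A_t=j\ne1$ and $\sigma_j>0$, put
\[
f_t=\phi\big(\ln q_j(U_{t+1,j})-\ln\bar p_j\big),
\]
where $q_j$ uses the counts of round $t$. Otherwise put $f_t=0$. Irregular rounds contribute $o(1)$ to the sum in Lemma~\ref{lem:balance}, because $\xi_t$ and $f_t$ are bounded.

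Consider a regular round with $A_t=j$ as above. Let $f_t^0$ be defined like $f_t$, with $U_{t,j}$ in place of $U_{t+1,j}$. Both points are within $2w$ of $X_j$, so they lie in the box of Lemma~\ref{lem:local}. In both cases the argument of $\phi$ is $-y_j-\zeta_j+O(w/c)=-y_j+o(1)$.

As $\xi_t$ is centered, $\E_\xi[\xi_tf_t]=\E_\xi[\xi_t(f_t-f_t^0)]$. The last integrand is nonnegative, because $q_j$ is increasing. If $|y_j|\le\eta/2$, no clipping occurs and the integrand equals $(1+o(1))b_j\sigma_j\xi_t^2$. If $|y_j|>\eta/2$, then $b_j\le o(1)\psi(y_j)$. In both cases,
\[
\E_\xi[\xi_tf_t]\ge(1-o(1))b_j\sigma_j-o(1)\psi(y_j).
\]
The variable $\xi_t$ is bounded and has variance $1$, so $\kappa_t(a)\le(1+C\eta)a^2/2$ for $|a|\le\eta$. Since $|f_t|\le|\phi(y_j)|+|\zeta_j|+Cw/c$, inequality \eqref{eq:clip} gives
\[
\kappa_t(f_t)\le(1+C\eta)\psi(y_j)+C_\eta(\zeta_j^2+w^2/c^2).
\]
By \eqref{eq:mass} and \eqref{eq:zeta}, $\langle\zeta_j^2+w^2/c^2\rangle_j=O(1)$. By \eqref{eq:chain}, $\sum_{j\ne1}\langle\psi(y_j)\rangle_j\le L_T$. Lemma~\ref{lem:balance} therefore gives
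\[
(1-o(1))\sum_{j\ne1}\sigma_jb_j\langle1\rangle_j\le(2+C\eta+o(1))L_T+O_\eta(\ln\Lambda).
\]
The left side is $(2\sum_{j\ne1}\sigma_j/\Delta_j+o(1))\Lambda$. Letting $T\to\infty$ and then $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In the stated range, $c\ge\ln T$ and $\ln(T/c)\sim\ln T$. This gives the limit.

Now let action $1$ always pay $1$, and let action $2$ be Bernoulli with mean $\rho\in(0,1/2]$. The limit is then $\sqrt{\rho/(1-\rho)}\ge\sqrt\rho$. By \eqref{eq:chain}, $L_T$ is the entropy of the action sequence minus the sum of the entropies of each action given the past actions and rewards. Bound the first term by the joint entropy of the actions and the observed rewards. The chain rule then gives $L_T\le H(\rho)\,\E k_2$, where $k_2$ is the final count.

For $c=1$ and all large $T$, we have $\E k_2\le C\ln T/\Delta_2^2$ with an absolute constant $C$ (\citealp{ag13}; see also \citealp{ou24}). So the unmodified algorithm has $\limsup L_T/\ln T\le4CH(\rho)$. Finally, $\sqrt\rho/H(\rho)\to\infty$ as $\rho\to0$.
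\end{proof}

\section*{Conclusion}

The times at which Thompson Sampling returns to an inferior action let an observer track the running sum of that action's rewards. Under inflation, each such play reveals about $\sigma_j\Delta_j/(2c)$ nats on average, and there are about $2c\ln(T/c)/\Delta_j^2$ of them. A larger variance therefore spreads nearly the same leak over more participants. This is compatible with a better guarantee for each of them.

A logarithmic leak is not a necessary price of logarithmic regret. Elimination in geometrically growing phases \citep{ao10} has at most $O(\ln T)^K$ possible action sequences, so it leaks $O(K\ln\ln T)$ nats.

Two questions remain open. We have not shown that the factor $1/2$ in Theorem~\ref{th:bayes} is attained, although we expect that $L_T\sim\BR_T/2$. Theorem~\ref{th:infl} also leaves out tied best actions, for which we expect a leak of order $\sqrt{T/c}$.

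\end{document}
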